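\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\def\X{\mathcal{X}}
\def\O{\mathcal{O}}

\title{A Short Proof of Bounded Regret for\\ Online Strongly DR-Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner who picks points of a convex set for $T$ rounds and is paid according to monotone, strongly DR-submodular functions chosen by an adversary. Sadeghi, Raut and Fazel proved that $(1-\frac1e)$-regret $\O(\ln T)$ is attainable, by combining a Frank-Wolfe recursion with the logarithmic regret bound for strongly concave payoffs. We give a simpler proof of a stronger bound. Strong DR-submodularity leaves a quadratic surplus in every round. With a suitable constant step size, this surplus cancels the distance term in the analysis of boosted gradient ascent, and the regret is at most $\beta^2/2\mu$ for $\beta$-Lipschitz, $\mu$-strongly DR-submodular utilities. The proof is one integral and one telescoping sum, and it does not use smoothness. A surplus argument also proves the theorem for the original algorithm: with any no-regret subroutine, its $(1-\frac1e)$-regret is non-positive for all large $T$.
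\end{abstract}

\section{Introduction}
In online optimization, a learner commits to a point $x_t$ of a convex set $\K$ in each round $t\in[T]$, and only afterwards sees the function $f_t$ that determines its reward. For concave rewards, gradient ascent falls short of the best fixed point by $\O(\sqrt T)$ \cite{zink}, and strong concavity brings this down to $\O(\ln T)$ \cite{hak}. Monotone DR-submodular rewards can be efficiently maximized only approximately, so the quantity of interest becomes
\begin{equation*}
R_T=\alpha\sum_{t=1}^T f_t(x^*)-\sum_{t=1}^T f_t(x_t),\qquad \alpha=1-\frac1e,
\end{equation*}
where $x^*$ maximizes $\sum_t f_t$ over $\K$. Here too, $\O(\sqrt T)$ is attainable \cite{chk}.

The main theorem of Sadeghi, Raut and Fazel \cite[Theorem 1]{srf} is the counterpart of the logarithmic bound. It states that if the utilities are normalized, monotone, strongly DR-submodular, smooth and Lipschitz, then a Frank-Wolfe scheme with about $T/\ln T$ learners has $R_T\le\O(\ln T)$. The rate is inherited from the theory of strongly concave payoffs.

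In this paper, we show that this theory is not needed. Strong concavity supplies a term $\frac\mu2\|x^*-x_t\|^2$, which vanishes as the learner approaches $x^*$. Strong DR-submodularity and monotonicity supply the term $\frac\mu2\|x^*\|^2$, which does not depend on the learner. It accumulates linearly in $T$, and it can pay for the regret of an ordinary linear learner.

\subsection{Preliminaries}
\textbf{Notations.} We write $[T]=\{1,\dots,T\}$, and $\preceq$ is the coordinate-wise order. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. The set $\K\subset\R^n_+$ is convex and compact, contains $0$ and has diameter $R$, so $\|x\|\le R$ on $\K$. The Euclidean projection onto $\K$ is $\mathrm{Proj}_\K$.

\noindent\textbf{Utility functions.} Utilities are differentiable functions on a set $\X\supseteq\K+\K$. This is the domain used in \cite{srf}, whose proof evaluates them at sums of two feasible points. We call $f$ \emph{normalized} if $f(0)=0$, \emph{monotone} if $x\preceq y$ implies $f(x)\le f(y)$, and \emph{$\beta$-Lipschitz} if $\|\nabla f\|_*\le\beta$ on $\K$. It is \emph{$L$-smooth} if $f(y)-f(x)\ge\langle\nabla f(x),y-x\rangle-\frac L2\|y-x\|^2$ for $x\preceq y$ in $\K$.

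\noindent\textbf{An integral identity.} If $\varphi:[0,1]\to\R$ is Lipschitz and $\varphi(0)=0$, integrating the derivative of $e^{z-1}\varphi(z)$ gives
\begin{equation}\label{eq:int}
\varphi(1)=\int_0^1e^{z-1}\big(\varphi(z)+\varphi'(z)\big)\,dz.
\end{equation}
The weight $e^{z-1}$ has total mass $\alpha$. It is the integrating factor familiar from continuous greedy \cite{ccpv}.

\subsection{Related work}
\textbf{Online Frank-Wolfe methods.} Chen, Hassani and Karbasi \cite{chk} assigned one online learner to each Frank-Wolfe step, following the meta-actions of Streeter and Golovin \cite{sg}. In \cite{srf}, these learners receive strongly concave payoffs. The analysis there bounds a discretization error by smoothness, cites the logarithmic regret bound for Follow the Leader (FTL) from \cite{orabona}, unrolls a recursion over the learners, and tunes their number. We know of no other proof of that theorem.

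\noindent\textbf{Strongly DR-submodular maximization.} Sadeghi and Fazel \cite{sf} noticed that, offline, strong DR-submodularity cancels the Frank-Wolfe discretization error once there are $L/\mu$ steps. We use this cancellation in Section \ref{sec:fw}. They also obtained logarithmic regret for online gradient ascent with ratio $\frac1{1+\kappa}$, where $\kappa\in[0,1]$ is the curvature. This ratio is $\frac12$ in the worst case.

\noindent\textbf{Boosted gradient ascent.} Zhang et al.\ \cite{zhang}, building on the non-oblivious search of Filmus and Ward \cite{fw}, averaged the gradient over the segment $[0,x]$ with weight $e^{z-1}$ and obtained $R_T\le\O(\sqrt T)$. Pedramfar and Aggarwal \cite{pa} developed this into a general reduction to linear optimization. The update direction of Algorithm \ref{alg:ray} and the case $\mu=0$ of Lemma \ref{lem} are due to \cite{zhang}. What we add is the quadratic term and its cancellation.

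\noindent\textbf{Trading slack against regret.} Harvey, Liaw and Soma \cite{hls} used first-order regret bounds to improve the dimension dependence of $\O(\sqrt T)$ guarantees for set functions. Ene and Nguyen \cite{en} offset the regret of a learner by a quadratic surplus to reduce the number of query rounds in offline unconstrained maximization. Our argument is in a similar spirit.

\begin{table}[t]\centering
\begin{tabular}{c|c|c|c|c}
Paper & Setting & Approx.\ ratio & Regret & Learners\\\hline
\cite{chk} & DR-submodular & $1-1/e$ & $\O(\sqrt T)$ & $\O(\sqrt T)$\\
\cite{zhang} & DR-submodular & $1-1/e$ & $\O(\sqrt T)$ & $1$\\
\cite{sf} & strongly DR-submodular & $1/(1+\kappa)$ & $\O(\ln T)$ & $1$\\
\cite{srf} & strongly DR-submodular & $1-1/e$ & $\O(\ln T)$ & $\O(T/\ln T)$\\\hline
Theorem \ref{thm:ray} & strongly DR-submodular & $1-1/e$ & $\alpha\beta^2/2\mu$ & $1$\\
Theorem \ref{thm:fw} & strongly DR-submodular & $1-1/e$ & $\O(1)$ & any $K\ge2L/\mu$
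\end{tabular}
\caption{Upper bounds for adversarial monotone utilities. Theorem \ref{thm:fw} concerns the algorithm of \cite{srf}.}
\label{tab}
\end{table}

\subsection{Contributions}
The theorem of \cite{srf} says both that a rate is attainable and that a particular algorithm attains it. We prove a stronger form of each assertion.

\noindent$\bullet$ In Section \ref{sec:ray}, we give the short proof. A single deterministic gradient ascent with a constant step size has regret bounded independently of $T$. The argument uses no smoothness, no recursion over learners and no regret bound for strongly concave payoffs.

\noindent$\bullet$ In Section \ref{sec:fw}, we treat the algorithm of \cite{srf} itself, under the original hypotheses and in any norm. We keep the one-step inequality of \cite{srf}, but a surplus estimate replaces the logarithmic regret theorem. The subroutines then need only have regret $o(T)$, and the conclusion improves to $\O(1)$.

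\noindent Table \ref{tab} places these bounds next to the earlier ones. The random order and i.i.d.\ theorems of \cite{srf} are separate results, and we do not revisit them. The proofs of the theorems are in the Appendix.

\section{Online strongly DR-submodular maximization with one learner}\label{sec:ray}
We use the same definition as \cite{srf}.
\begin{defn}[Strong DR-submodularity \cite{bian,srf}]\label{def}
Let $\mu>0$. A function $f$ is $\mu$-strongly DR-submodular with respect to $\|\cdot\|$ if
\begin{equation*}
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle-\frac\mu2\|v\|^2
\end{equation*}
whenever $x\in\K$, $x+v\in\X$, and $v\succeq0$ or $v\preceq0$.
\end{defn}
If $f$ is also monotone, then for all $u,y\in\K$,
\begin{equation}\label{eq:dr}
f(y)\le f(u+y)\le f(u)+\langle\nabla f(u),y\rangle-\frac\mu2\|y\|^2.
\end{equation}
The last term does not depend on $u$, so it survives when we average over $u$.

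\begin{lemma}\label{lem}
Let $f$ be normalized, monotone, Lipschitz and $\mu$-strongly DR-submodular. For $x,y\in\K$ and $g=\int_0^1e^{z-1}\nabla f(zx)\,dz$, we have
\begin{equation*}
\alpha f(y)-f(x)\le\langle g,y-x\rangle-\frac{\alpha\mu}2\|y\|^2.
\end{equation*}
\end{lemma}
\begin{proof}
Put $\varphi(z)=f(zx)$, so that $\varphi'(z)=\langle\nabla f(zx),x\rangle$. Inequality \eqref{eq:dr} with $u=zx$ gives
\begin{equation}\label{eq:point}
\varphi(z)+\varphi'(z)\ge f(y)+\frac\mu2\|y\|^2-\langle\nabla f(zx),y-x\rangle.
\end{equation}
Substituting this in \eqref{eq:int} proves the claim.
\end{proof}

Over $T$ rounds, Lemma \ref{lem} leaves a surplus of $\frac{\alpha\mu T}2\|x^*\|_2^2$ in the Euclidean norm. Gradient ascent with step size $\eta$, started at the origin, pays $\frac1{2\eta}\|x^*\|_2^2$ for its initial distance from $x^*$. Algorithm \ref{alg:ray} chooses $\eta$ so that the two are equal.

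\begin{algorithm}[h]
\caption{Boosted gradient ascent from the origin}\label{alg:ray}
\begin{algorithmic}
\STATE \textbf{Input}: the horizon $T$ and $\mu>0$.
\STATE Set $x_1=0$ and $\eta=1/(\alpha\mu T)$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Play $x_t$ and observe $f_t$.
\STATE Set $g_t=\int_0^1e^{z-1}\nabla f_t(zx_t)\,dz$ and $x_{t+1}=\mathrm{Proj}_\K(x_t+\eta g_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ray}
Let $f_1,\dots,f_T$ be normalized, monotone, $\mu$-strongly DR-submodular and $\beta$-Lipschitz with respect to $\|\cdot\|_2$. Then Algorithm \ref{alg:ray} satisfies
\begin{equation*}
R_T\le\Big(1-\frac1e\Big)\frac{\beta^2}{2\mu}.
\end{equation*}
\end{theorem}

The bound holds for every sequence of utilities, so the adversary may be adaptive. It also extends in three ways, which are verified in the Appendix.

\noindent$\bullet$ \textbf{Other norms.} Suppose the hypotheses hold for a norm with $a\|\cdot\|_2\le\|\cdot\|\le b\|\cdot\|_2$. Running the algorithm with $a^2\mu$ in place of $\mu$ gives the same bound multiplied by $(b/a)^2$. Thus $R_T\le\O(1)$ in every norm.

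\noindent$\bullet$ \textbf{Finitely many gradients.} The integral may be replaced by the sum
\begin{equation}\label{eq:sum}
g_t=\sum_{k=0}^{K-1}\big(e^{\frac{k+1}K-1}-e^{\frac kK-1}\big)\nabla f_t\big(\tfrac kKx_t\big).
\end{equation}
This adds at most $\beta RT/K$ to the bound, still without smoothness. The choice $K=\lceil T/\ln T\rceil$ gives $\O(\ln T)$ with as many gradients as \cite{srf} and one projection per round. The choice $K=T$ gives $\O(1)$.

\noindent$\bullet$ \textbf{Utilities defined on a box.} Suppose $\X$ is a box, such as $[0,1]^n$, that contains $\K$ but not necessarily $\K+\K$. Running the algorithm with $\mu/4$ in place of $\mu$ gives $R_T\le2\alpha\beta^2/\mu$.

\section{Online strongly DR-submodular maximization with $K$ learners}\label{sec:fw}
We now turn to Algorithm 1 of \cite{srf}, restated here as Algorithm \ref{alg:fw}.

\begin{algorithm}[h]
\caption{The algorithm of Sadeghi, Raut and Fazel}\label{alg:fw}
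\begin{algorithmic}
\STATE \textbf{Input}: $T$, $\mu$, and no-regret online learners $\mathcal E_1,\dots,\mathcal E_K$ over $\K$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Obtain $v_t^{(k)}\in\K$ from $\mathcal E_k$ for each $k\in[K]$.
\STATE Set $x_t^{(k)}=\frac1K\sum_{j<k}v_t^{(j)}$ for $k\in[K+1]$. Play $x_t=x_t^{(K+1)}$ and observe $f_t$.
\STATE Send each $\mathcal E_k$ the payoff function $h_t^{(k)}(v)=\langle\nabla f_t(x_t^{(k)}),v\rangle-\frac\mu2\|v\|^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

That the learners are no-regret means that, for some $\rho_T=o(T)$,
\begin{equation}\label{eq:noregret}
\sum_{t=1}^Th_t^{(k)}(y)\le\sum_{t=1}^Th_t^{(k)}(v_t^{(k)})+\rho_T\qquad\text{for all }y\in\K,\ k\in[K].
\end{equation}
The analysis in \cite{srf} discards a favorable term proportional to $\sum_t\|v_t^{(k)}\|^2$. We show that this term grows linearly in $T$, so it eventually exceeds any such $\rho_T$.

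\begin{theorem}\label{thm:fw}
Let $f_1,\dots,f_T$ be normalized, monotone, $\mu$-strongly DR-submodular, $L$-smooth and $\beta$-Lipschitz with respect to a norm $\|\cdot\|$. Run Algorithm \ref{alg:fw} with $K=\Theta(T/\ln T)$, or with any $K\ge2L/\mu$. Then $R_T\le0$ for all $T\ge T_0$, where $T_0$ does not depend on the sequence of utilities. In particular, $R_T\le\O(1)$, and hence $R_T\le\O(\ln T)$. Moreover, for all $K$ and $T$,
\begin{equation}\label{eq:explicit}
R_T\le\alpha\Big(\rho_T+\frac{LR^2T}{2K}\Big).
\end{equation}
\end{theorem}

This contains Theorem 1 of \cite{srf} as stated. The payoffs are concave and Lipschitz in every norm, so ordinary gradient ascent with $\rho_T=\O(\sqrt T)$ \cite{zink} is already a good enough subroutine. This matters for norms such as $\|\cdot\|_1$, where the payoffs need not be strongly concave.

The explicit constants of \cite{srf} are also retained. For FTL in the Euclidean norm, one may take $\rho_T=\frac{(\beta+\mu R)^2}{2\mu}(1+\ln T)$. For $T\ge6$, inequality \eqref{eq:explicit} then implies their bound $\frac{LR^2T}{2K}+\frac{(\beta+\mu R)^2}{2\mu}\ln T$. Neither of our theorems uses this value of $\rho_T$, but we derive it in the Appendix to make the comparison self-contained.

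\section{Conclusion and future work}
For monotone strongly DR-submodular utilities, the benchmark $1-\frac1e$ leaves a surplus that is linear in the horizon. Spending it on the learner's regret removes strongly concave online learning from the proof and the logarithm from the bound. Two questions remain. We have not determined the best dependence on $\beta$ and $\mu$ for efficient algorithms. Also, the surplus suggests measuring regret against a larger ratio that depends on $\mu$, $\beta$ and $\K$, and it would be useful to know the best such ratio and the regret attainable against it.

\appendix
\section*{Appendix}
\section*{Missing proofs}

\subsection*{Proof of Theorem \ref{thm:ray}}
We telescope as in \cite{zink}. Projection onto $\K$ does not increase the distance to $x^*$, and $\|g_t\|_2\le\alpha\beta$. Hence
\begin{equation*}
\|x_{t+1}-x^*\|_2^2\le\|x_t-x^*\|_2^2-2\eta\langle g_t,x^*-x_t\rangle+\eta^2\alpha^2\beta^2.
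\end{equation*}
Apply Lemma \ref{lem} in each round, and then sum the last inequality using $x_1=0$:
\begin{equation*}
R_T\le\sum_{t=1}^T\langle g_t,x^*-x_t\rangle-\frac{\alpha\mu T}2\|x^*\|_2^2
\le\underbrace{\Big(\frac1{2\eta}-\frac{\alpha\mu T}2\Big)}_{=0}\|x^*\|_2^2+\frac{\eta\alpha^2\beta^2T}2=\frac{\alpha\beta^2}{2\mu}.\tag*{$\square$}
\end{equation*}

\subsection*{Proof of Theorem \ref{thm:fw}}
Each $x_t^{(k)}$ lies in $\K$, because $\K$ is convex and contains $0$. Put $F^*=\sum_tf_t(x^*)$, $F_k=\sum_tf_t(x_t^{(k)})$ and $S_k=\sum_t\|v_t^{(k)}\|^2$. For $k\in[K]$,
\begin{equation*}
F^*-F_k\overset{\text{(a)}}\le\sum_th_t^{(k)}(x^*)\overset{\text{(b)}}\le\sum_th_t^{(k)}(v_t^{(k)})+\rho_T\overset{\text{(c)}}\le K(F_{k+1}-F_k)+\underbrace{\rho_T-\tfrac12\big(\mu-\tfrac LK\big)S_k}_{=:\,\epsilon_k},
\end{equation*}
where (a) is \eqref{eq:dr}, (b) is \eqref{eq:noregret}, and (c) is smoothness along the step $v_t^{(k)}/K$. Let $\varphi$ be the piecewise linear function with $\varphi(\frac{k-1}K)=F_k$ for $k\in[K+1]$. It is non-decreasing, so the display gives $\varphi+\varphi'\ge F^*-\epsilon_k$ on its $k$-th piece. By \eqref{eq:int},
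\begin{equation*}
R_T=\alpha F^*-\varphi(1)\le\alpha\max_k\epsilon_k.
\end{equation*}
Since $0\le S_k\le R^2T$, this proves \eqref{eq:explicit}.

It remains to bound $S_k$ from below. The case $\K=\{0\}$ is trivial, so fix a nonzero $y\in\K$ and let $c=\frac\mu8\|y\|^2$. Definition \ref{def} and monotonicity give $h_t^{(k)}(y)\ge f_t(x_t^{(k)}+y)-f_t(x_t^{(k)})\ge0$. Hence $h_t^{(k)}(y/2)=\frac12h_t^{(k)}(y)+c\ge c$. By Cauchy--Schwarz, the Lipschitz bound, and \eqref{eq:noregret} at $y/2$, for large $T$ we have
\begin{equation*}
\beta\sqrt{TS_k}\ge\beta\sum_t\|v_t^{(k)}\|\ge\sum_th_t^{(k)}(v_t^{(k)})\ge cT-\rho_T\ge\frac{cT}2.
\end{equation*}
For large $T$ we also have $K\ge2L/\mu$, so $\epsilon_k\le\rho_T-\frac{\mu c^2}{16\beta^2}T$ for every $k$. As $\rho_T=o(T)$, this is negative from some $T_0$ on. For $T<T_0$, we have $R_T\le F^*\le\beta RT_0$.\hfill$\square$

\subsection*{Proofs of the remarks}
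The two proofs above do not depend on this subsection.

\noindent\textbf{Other norms.} We have $\|v\|^2\ge a^2\|v\|_2^2$ and $\|g\|_2\le b\|g\|_*$. So the hypotheses of Theorem \ref{thm:ray} hold with parameters $a^2\mu$ and $b\beta$.

\noindent\textbf{Finitely many gradients.} The function $\varphi(z)=f(zx)$ lies below its tangents by Definition \ref{def}, so it is concave. Also $0\le\varphi'\le\beta R$. For $z\in[\frac kK,\frac{k+1}K]$, it follows that
\begin{equation*}
\varphi(z)+\varphi'(z)\ge\varphi(\tfrac kK)+\varphi'(\tfrac kK)-\delta_k,\qquad\delta_k=\varphi'(\tfrac kK)-\varphi'(\tfrac{k+1}K)\ge0.
\end{equation*}
Apply \eqref{eq:point} at $\frac kK$ and substitute in \eqref{eq:int}. This gives Lemma \ref{lem} for the vector \eqref{eq:sum}, with an additive error of at most $\frac1K\sum_k\delta_k\le\frac{\beta R}K$. The weights in \eqref{eq:sum} sum to $\alpha$, so the rest of the proof of Theorem \ref{thm:ray} is unchanged.

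\noindent\textbf{Utilities defined on a box.} Let $w=\max\{y-zx,(1-z)y\}$, taken coordinate-wise. Then $(1-z)y\preceq w\preceq y$, and $zx+w=\max\{y,zx+(1-z)y\}$ lies in the box and dominates $y$. Since $\nabla f\succeq0$,
\begin{equation*}
f(y)\le f(zx+w)\le f(zx)+\langle\nabla f(zx),y\rangle-\frac\mu2(1-z)^2\|y\|_2^2.
\end{equation*}
Use this in place of \eqref{eq:dr}. As $\int_0^1e^{z-1}(1-z)^2\,dz=2-\frac5e\ge\frac\alpha4$, Lemma \ref{lem} holds with $\mu/4$ in place of $\mu$, and so does Theorem \ref{thm:ray}.

\noindent\textbf{The value of $\rho_T$ for FTL.} This is the standard argument (see \cite{orabona}). Drop the index $k$, let $H_t=\sum_{s\le t}h_s$, and let $v_t$ maximize $H_{t-1}$ over $\K$. For $v\in\K$, optimality gives $\langle\nabla H_{t-1}(v_t),v-v_t\rangle\le0$. Expanding the quadratic $H_t$ at $v_t$, we get
\begin{equation*}
H_t(v)-H_t(v_t)\le\langle\nabla h_t(v_t),v-v_t\rangle-\frac{\mu t}2\|v-v_t\|_2^2\le\frac{(\beta+\mu R)^2}{2\mu t}.
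\end{equation*}
The maximum of the left side over $v$ is $\max_\K H_t-\max_\K H_{t-1}-h_t(v_t)$. Summing over $t$ gives the stated $\rho_T$.

\end{document}
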